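\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\fin}{\mathrm{fin}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Quasi-Polynomial Lower and Upper Estimates for the Price of
Multiple Exercise Options under Convex Limits
by Bundled Lookahead Search and Share Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\noindent\hrulefill

\begin{abstract}
This article shows that quasi-polynomially many simulations are sufficient, and in
the worst case necessary, to price multiple exercise options under convex limits to
a fixed relative accuracy. In these options the payoff is nonnegative and linear in
the exercised volumes. The admissible volumes form any compact convex set that is
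closed under reduction of volume and can be checked as the dates pass. The stock is
any process that can be simulated from a given history. We assume a known bound
$\kappa$ on the ratio of the root mean square to the mean of the summed unit payoffs.
There are three results.
1) Two algorithms, \textit{Bundled Lookahead Search} and \textit{Share Martingale},
give an admissible strategy and a dual upper bound, both within relative error
$\epsilon$ of the price. With $T$ dates they use
$T^{O(\epsilon^{-2}\log^2(\kappa T/\epsilon))}$ simulations and convex programs,
whatever the dimension of the stock and the number of limits.
2) The same bound holds for swing options with indivisible rights, refraction
periods, and integer upper limits on any time windows.
3) For each fixed $\epsilon\le 1/16$ and large $T$, some option under convex limits,
with $\kappa=2$, requires $T^{\Omega(\log T/(\log\log T)^2)}$ simulations from every
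algorithm.
The polynomial dependence on $T$ known for one exercise right therefore does not
extend to this class. A gap remains between the two exponents, and general nonconvex
constraints and minimum-volume obligations are not covered.
\end{abstract}

\noindent\hrulefill

Monte Carlo methods for multiple exercise options usually pair an exercise strategy
with a martingale upper bound. The single exercise dual of Rogers (2002) and Haugh
and Kogan (2004) was extended to several rights by Meinshausen and Hambly (2004) and
Schoenmakers (2012), and to volume and refraction constraints by Bender, Schoenmakers
and Zhang (2015). These methods approximate a value function for each state of the
constraints. Essis-Breton and Gaillardetz (2020) proposed to avoid this enumeration,
by solving sampled lookahead problems for the lower estimate and fitting one
nearest-neighbor martingale for the upper estimate. They state that both estimates
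converge to the price when their bases are dense and their samples grow. Their
analysis gives no sample size that guarantees a prescribed error. Moreover, their
dual formula is not always an upper bound, as Section~\ref{swing} shows.

Guarantees that hold for every stock process come from another line of work. Sparse
sampling (Kearns, Mansour and Ng 2002) is free of the dimension but exponential in
the number $T$ of dates. For one exercise right, Chen and Goldberg (2026) obtain a
cost polynomial in $T$ at each fixed accuracy. Their preprint also treats relative
error, under a second moment condition like ours, and Chen (2021) treats a bounded
number of rights. The closest results for many constraints are those of Cetin, Chen
and Goldberg (2025), for linear packing constraints with sparse columns, and of Zhang
and Jaillet (2025), for convex programs coupled through consecutive decisions. Both
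reach an additive error of order $\epsilon T$ with a cost per decision exponential in
a power of $1/\epsilon$. When the price is of order $T$ and their assumptions hold,
this is cheaper than our method. For a contract with $\sqrt T$ rights and bounded
payoffs, however, a fixed relative error forces $\epsilon=O(T^{-1/2})$, and their
bounds become exponential in a power of $T$.

We give relative error bounds for all contracts whose constraints are convex upper
limits. The limits may be nonlinear, dense, dependent on the stock, and infinite in
number. They hold almost surely under our strategy, and our dual estimate is an upper
bound in expectation for every choice of hyperparameters. The cost at fixed accuracy
and fixed $\kappa$ is quasi-polynomial in $T$, and we prove that no algorithm can make
it polynomial. To our knowledge both statements are new. The class is narrower than
the one formulated by Essis-Breton and Gaillardetz. For instance, it does not contain
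their passport option.

Several ingredients are borrowed. Our iteration is an alternating minimization in the
manner of Arimoto (1972) and Blahut (1972). Bounding the number of multiplicative
updates by a telescoping product is standard for packing programs (Luby and Nisan
1993; Allen-Zhu and Orecchia 2015), although there the bound grows with the number of
constraints. Evaluating an iteration only at the histories that are needed is the
device of Cetin, Chen and Goldberg and of Zhang and Jaillet. The hard contract
combines secret sharing (Shamir 1979), the round-by-round checking of Lund, Fortnow,
Karloff and Nisan (1992), and the depth-robust graphs of Erd\H{o}s, Graham and
Szemer\'edi (1975).

\section{Multiple Exercise Options under Convex Limits}\label{class}

Let $S=(S_1,\dots,S_T)$, with $T\ge2$, be the stock under the risk-neutral measure.
Each $S_t$ takes values in a standard Borel space, and $\F_t=\sigma(S_{1:t})$. One
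unit of volume exercised at date $t$ pays the discounted amount $Z_t\ge0$, a function
of $S_{1:t}$. The price is
\begin{equation}\label{primal}
V=\sup_X E[Z\cdot X]\qquad\text{subject to}\qquad X\in K(S)\ \text{almost surely},
\end{equation}
where $X_t$ may depend on $S_{1:t}$ and on independent randomness. The option is
\textit{under convex limits} if the measurable random set $K(S)\subset[0,1]^T$ has
three properties.
\begin{enumerate}
\item[(a)] It is compact and convex, and $0\le x'\le x\in K(S)$ implies $x'\in K(S)$.
\item[(b)] Whether $(x_1,\dots,x_t,0,\dots,0)\in K(S)$ is determined by $x_{1:t}$ and
$S_{1:t}$.
\item[(c)] It contains every unit vector.
\end{enumerate}
Property (c) only fixes the units. One unit at date $t$ is the largest volume allowed
when no other date is used, which is known at date $t$ by (b). Any countable family of
limits $\sum_t a_{it}x_t\le1$ with adapted $a_{it}\in[0,1]$ gives an example. Several
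assets are handled by consecutive dates between which no information arrives. By
convexity, replacing $X$ with $E[X\mid S]$ removes the randomization without changing
the expected payoff.

Put $W=\sum_tZ_t$. We assume that $0<E[W]<\infty$, and that a number $\kappa\ge1$ is
known with $\|W\|_2\le\kappa E[W]$, where $\|W\|_2=E[W^2]^{1/2}$. The constant
strategy $X_t=1/T$ is admissible, so
\begin{equation}\label{moment}
\|W\|_2\le\kappa TV .
\end{equation}
An algorithm knows the payoff functions, the map $K$, and $\kappa$. It learns about
the law of the stock only through \textit{simulations}. A simulation takes a history
$S_{1:t}$, possibly empty, and returns an independent full path from the conditional
law. Our algorithms also solve \textit{convex programs}. Each is a membership test or
the minimization of a separable convex function over one set $K(\cdot)$. We count
these programs and take their solutions to be exact.

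\begin{theorem}\label{upper}
For every option under convex limits and every $\epsilon\in(0,1]$, the algorithms of
Sections~\ref{bls} and~\ref{sm} give an admissible strategy $X$ and a random variable
$U$ with
\begin{equation}\label{bracket}
(1-\epsilon/3)\,E[U]\ \le\ E[Z\cdot X]\ \le\ V\ \le\ E[U].
\end{equation}
With probability at least $3/4$, their Monte Carlo estimates of $E[Z\cdot X]$ and
$E[U]$ both lie within $\epsilon V$ of $V$. For an absolute constant $C$, the total
number of simulations and convex programs is at most
\begin{equation}\label{cost}
T^{\,C\epsilon^{-2}\log^2(\kappa T/\epsilon)} .
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let
$0<\epsilon\le1/16$, put $\Lambda=\epsilon^{-1}\log T$, and suppose that
$\log T\ge C\log^2\Lambda$. There is an option under convex limits with $T$ dates and
a deterministic set $K$, and a family of stock laws for which $\kappa=2$ is valid,
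such that the following holds. Every algorithm that estimates $V$ within $\epsilon V$,
with probability at least $2/3$ under each of these laws, makes in the worst case at
least
\begin{equation}\label{hard}
T^{\,c\Lambda/\log^2\Lambda}
\end{equation}
simulations, even if all other computation is free.
\end{theorem}

When $\kappa$ and $1/\epsilon$ are at most $T$, the bound \eqref{cost} is
$T^{O(\Lambda^2)}$. The optimal exponent of $T$ thus lies between
$\Lambda/\log^2\Lambda$ and $\Lambda^2$, up to constants, in the range of
Theorem~\ref{lower}.

Our upper estimate uses the duality of Rockafellar and Wets (1976). Suppose that a
random vector $D\ge0$ satisfies $E[D_t\mid\F_t]=Z_t$ for all $t$. Then
$E[Z\cdot X]=E[D\cdot X]$ for every nonrandomized strategy, and so
\begin{equation}\label{dual}
V\le E\Big[\max_{x\in K(S)}D\cdot x\Big].
\end{equation}
The task is to sample, at low cost, a vector $D$ that makes this bound nearly tight.

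\section{Bundled Lookahead Search}\label{bls}

\subsection{Algorithm}

The hyperparameters are a bundle size $N\ge2$, an exponent $q>0$, a number $m\ge1$ of
iterations, and a margin $\eta>0$.

A \textit{scenario} is a vertex that carries a stock path. The root scenario $o$
carries $S$. For each date $t$, create $N-1$ scenarios by independent simulations from
$S_{1:t}$. Together with $o$ they form the \textit{bundle} $B_t(o)$. A scenario created
in a date-$t$ bundle then receives, in the same way and from its own path, a new bundle
for each of the other $T-1$ dates. Repeating this gives the \textit{bundle tree}.

Every scenario $v$ lies in exactly one bundle $B_t(v)$ for each $t$, and the members of
that bundle share their history up to $t$. Write $Z(v)$ and $K(v)$ for the payoffs and
the admissible set along the path of $v$.

The tree has one symmetry that we use repeatedly. Let $f(v)\ge0$ be computed from the
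tree as seen from $v$, by a rule that is the same for all $v$ and ignores the order in
which bundle members were drawn. Then
\begin{equation}\label{symmetry}
E[f(o)\mid\F_t]=E\Big[\frac1N\sum_{v\in B_t(o)}f(v)\ \Big|\ \F_t\Big].
\end{equation}

The search starts from $y^0_t(v)=1/T$. For $k\ge1$ it alternates two steps:
\begin{align}
x^k_t(v)&=\Big(\frac1N\sum_{v'\in B_t(v)}y^{k-1}_t(v')^{-q}\Big)^{-1/q},
\label{xstep}\\
y^k(v)&=\argmin_{y\in K(v)}\ \sum_t Z_t(v)\,x^k_t(v)^{q+1}\,y_t^{-q}.
\label{ystep}
\end{align}
Dates with $Z_t(v)=0$ are omitted from the sum, and there we set
$x_t^k(v)=y_t^k(v)=0$ at every iteration, including the start. This convention is the
same for all members of $B_t(v)$. On the other dates the minimizer is positive, and it
is unique by strict convexity. Thus $x^k_t(v)$ and $y^k_t(v)$ lie in $(0,1]$ on these
dates.

Step \eqref{xstep} makes each bundle agree on a volume. For large $q$ this is close to
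the smallest volume that a member allowed. Step \eqref{ystep} lets each scenario fit
the agreed volumes to its own limits, with hindsight. The output at the root is
\[
\bar x=\frac1m\sum_{k=1}^m x^k(o),\qquad \xi=N^{-1/q}\,\bar x .
\]
Only a finite part of the tree is needed to compute it.

The vector $\xi$ depends on the whole path $S$, so it is not yet a strategy. But $S$ is
only one of $N$ exchangeable members of $B_t(o)$, and it has little influence on
$\xi_t$. At date $t$ the holder therefore grows $N$ independent trees, each from a
fresh root path simulated from the observed history $S_{1:t}$. Let $\hat\xi_t$ be the
average of their values of $\xi_t$. She exercises
\begin{equation}\label{strategy}
X_t=\begin{cases}
\hat\xi_t/(1+\eta)&\text{if }(X_1,\dots,X_{t-1},\hat\xi_t/(1+\eta),0,\dots,0)\in K(S),\\
0&\text{otherwise.}
\end{cases}
\end{equation}
By (b) this test can be made at date $t$, and by induction $X\in K(S)$.

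\subsection{Convergence}

Put $\bar V=E[Z\cdot\bar x]$. For all hyperparameters, the strategy satisfies
\begin{equation}\label{lowerrate}
E[Z\cdot X]\ \ge\ \frac{N^{-1/q}}{1+\eta}\,\bar V-\frac{\kappa T^2}{\eta\sqrt N}\,V .
\end{equation}
The factor $N^{-1/q}$ pays for replacing a minimum over the bundle by a power mean. The
last term pays for removing the hindsight. The proof is in Methods.

\section{Share Martingale}\label{sm}

\subsection{Algorithm}

The programs \eqref{ystep} also produce multipliers:
\[
\lambda^k_t(v)=Z_t(v)\Big(\frac{x^k_t(v)}{y^k_t(v)}\Big)^{q+1},\qquad
\bar\lambda(v)=\frac1m\sum_{k=1}^m\lambda^k(v).
\]
We share the payoff $Z_t$ among the members of the bundle in proportion to these
multipliers. The share of the root, and the resulting dual payoff, are
\begin{equation}\label{share}
D_t=Z_t\,\frac{\bar\lambda_t(o)}{\frac1N\sum_{v\in B_t(o)}\bar\lambda_t(v)},
\qquad U=\max_{x\in K(S)}D\cdot x .
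\end{equation}
When $Z_t=0$ we set $\lambda^k_t=D_t=0$. The shares average to $Z_t$ over the bundle,
so \eqref{symmetry} gives $E[D_t\mid\F_t]=Z_t$ exactly. Also $0\le D_t\le NZ_t$.

In martingale terms, $M^t_s=E[Z_t-D_t\mid\F_s]$ is a martingale in $s$ that vanishes up
to date $t$. The volume $x_t$ is penalized by its terminal value $M^t_T$. The algorithm
never computes these conditional expectations, because $U$ can be sampled directly.

\subsection{Convergence}

For all hyperparameters,
\begin{equation}\label{upperrate}
V\ \le\ E[U]\ \le\ T^{(q+1)/m}\,\bar V .
\end{equation}
The shape of $K$ does not appear in this bound. The factor $T$ comes only from the
starting point $1/T$. Combining \eqref{lowerrate} and \eqref{upperrate} yields
Theorem~\ref{upper} with
\begin{equation}\label{hyper}
\eta=\frac{\epsilon}{12},\qquad
N=\Big\lceil\frac{\kappa^2T^4}{\eta^4}\Big\rceil,\qquad
q=\frac{\log N}{\eta},\qquad
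m=\Big\lceil\frac{(q+1)\log T}{\eta}\Big\rceil .
\end{equation}
The Monte Carlo estimates are averages of
$\widetilde N=\lceil32(N\kappa T/\epsilon)^2\rceil$ independent samples. The proofs are
in Methods.

\section{A Swing Option}\label{swing}

Consider indivisible rights $X_t\in\{0,1\}$ subject to
\begin{equation}\label{windows}
\sum_{t\in J}X_t\le u_J\qquad(J\in\mathcal J),
\end{equation}
where $\mathcal J$ is any family of intervals of dates and the $u_J$ are positive
integers. This covers global, monthly and rolling limits. A refraction period is a
limit of one on every window of a given length.

Allowing $X_t\in[0,1]$ gives an option under convex limits. Let $X$ be a strategy for
this relaxation, put $A_t=\sum_{s\le t}X_s$, and draw $\zeta$ uniformly from $[0,1)$,
independently of everything else. The systematic rounding of Madow (1949),
\begin{equation}\label{round}
X'_t=\lfloor A_t+\zeta\rfloor-\lfloor A_{t-1}+\zeta\rfloor ,
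\end{equation}
is an admissible strategy for the indivisible contract with the same expected payoff.
The two prices are therefore equal, and Theorem~\ref{upper} holds for the indivisible
contract with $X'$ in place of $X$. For global limits, such bang-bang behavior was shown
by Bardou, Bouthemy and Pag\`es (2010).

This covers the Asian swing option of Essis-Breton and Gaillardetz (2020) whenever its
global volume is a positive integer multiple of its local volume. Measured in local
volumes, the delivered amounts satisfy the relaxation of \eqref{windows}, with global
limit the smaller of that multiple and the number of rights. Conversely, every
zero-one solution of these constraints is admissible for their contract.

The dual proposed in that article subtracts $\sum_tM_tx_t$ for a single martingale $M$.
This can undervalue a swing option. Forbid exercise on consecutive dates, and let date
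$0$ pay nothing. A fair coin is revealed at date $1$. The payoffs at dates $1,2,3$ are
$(1,0,1)$ after heads and $(0,2,0)$ after tails, so the price is $2$. Take $M_0=0$, and
for $t\ge1$ take $M_t=1$ after heads and $M_t=-1$ after tails. The best penalized payoff
is $0$ after heads and $3$ after tails, and its mean is $3/2$. The cause is that
$E[\sum_tM_tX_t]$ need not vanish when the number of exercises is random.

\section{A Coded Option}\label{coded}

This section builds the contract of Theorem~\ref{lower}. The holder earns the full
payoff by spelling out a proof that a hidden bit is zero. The proof passes through
$\ell$ levels of secret sharing, and each level multiplies by a power of $T$ the number
of simulations needed to learn the bit.

A holder with a false claim can escape by giving up the payoff of one round. If each
round carried one level, this would cost only a fraction $1/\ell$ of the price. We
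therefore let every round carry all the levels, and we connect the rounds so that she
must escape in half of them.

\medskip\noindent\textbf{Graph and Code}

Fix integers $g,b\ge1$. There are $\ell=gb$ \textit{levels}, split into $g$ groups of
size $b$, and $n=4\ell$ \textit{rounds}. We use the following case of Theorem~4.1 of
Alwen, Blocki and Pietrzak (2018). For an absolute constant $C_0>0$ and every $n$
divisible by $4$, there is a directed graph on $\{1,\dots,n\}$ with these properties:
\begin{itemize}
\item every edge $u'\to u$ has $u'<u$, and every in-degree is at most $C_0\log n$;
\item after any deletion of at most $n/2$ vertices, a directed path through $n/4$
vertices remains.
\end{itemize}
Let the integer $\Delta\ge1$ bound the in-degrees.

Take a prime $p\ge12\ell$ and an integer $\nu\ge\max(\Delta,2)$, and put $d=p^{\nu-1}$.
Let $\FF$ be the field with $p$ elements, and let $\GG$ be its extension of degree
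$\nu$, identified with $\FF^\nu$ as a vector space. Shorter vectors are padded with
zeros. A \textit{polynomial} will mean a polynomial over $\GG$ of degree less than $d$.
For a \textit{position} $i=(r,z)$ in $I=(\GG\setminus\{0\})\times\GG$, put
$P[i]=\langle z,P(r)\rangle\in\FF$, using the dot product of $\FF^\nu$.

Two distinct polynomials agree at no more than $d-1$ points $r$. At any other point,
they give the same value for a fraction $1/p$ of the vectors $z$. Hence
\begin{equation}\label{distance}
P\ne P'\quad\Longrightarrow\quad
\frac{|\{i\in I:P[i]=P'[i]\}|}{|I|}\le\frac{d-1}{p^\nu-1}+\frac1p\le\frac2p .
\end{equation}

\medskip\noindent\textbf{Transcripts}

A \textit{transcript} $\sigma$ with root $\theta\in\{0,1\}$ consists of challenges
$i_1,\dots,i_n\in I$ and polynomials $P_{u,j}$, for $u\le n$ and $j\le\ell$. Its outputs
$w_{u,j}\in\FF$ and inputs $s_{u,j}\in\FF^\Delta$ are defined by
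\[
w_{u,j}=P_{u,j}[i_u],\qquad s_{u,1}=(\theta,0,\dots,0),\qquad
s_{u,j}=(w_{u',j-1})_{u'\to u}\quad(j\ge2).
\]
We require $P_{u,j}(0)=s_{u,j}$ for all $u$ and $j$.

The \textit{record} of $\sigma$ is $\rho(\sigma)=(i_u,w_{u,\ell})_{u\le n}$. There are
at most $p^{(2\nu+1)n}$ records and there are $p^{\nu d}$ polynomials. As
$d\ge p\ge3n$, we can fix an injection $\rho\mapsto Q_\rho$ from records to polynomials.

A transcript writes one \textit{symbol} $\sigma_k$ in each \textit{slot} $k$. There is a
slot $(u,a,i)$ for each round $u$, group $a$ and position $i$, and a final slot
$(\fin,i)$ for each position $i$. The symbols are
\[
\sigma_{(u,a,i)}=\big(s_{u,j},\,P_{u,j}[i]\big)_{j\in\text{group }a},\qquad
\sigma_{(\fin,i)}=Q_{\rho(\sigma)}[i].
\]

\medskip\noindent\textbf{Dates and Limits}

There is one exercise date for each pair $(k,\gamma)$ such that some transcript with
root $0$ writes the symbol $\gamma$ in slot $k$. The dates are ordered by round, with
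the final slots last. Since $|I|\le p^{2\nu}$ and $2ng\le p^2$, their number is at most
\begin{equation}\label{dates}
ng|I|\,p^{(\Delta+1)b}+|I|\,p\ \le\ p^{2\nu+(\Delta+1)b+2}.
\end{equation}
A volume vector $x\ge0$ belongs to $K$ if there is a random transcript $\sigma$ with
root $0$ such that $x_{k,\gamma}\le\Pr(\sigma_k=\gamma)$ for every date $(k,\gamma)$.
This deterministic set satisfies (a), (b) and (c).

\medskip\noindent\textbf{Stock and Payoffs}

A stock law is specified by a bit $\theta$ and an array $R$. For each history of
challenges $h=(i_1,\dots,i_{u-1})$, with $u\le n$, and each level $j$, the array gives a
polynomial $R_{h,j}$ with zero constant term.

The true challenges $\omega=(i_1,\dots,i_n)$ are independent and uniform on $I$. They
define the true transcript $\sigma^*$, with root $\theta$, through
\[
P^*_{u,j}=s^*_{u,j}+R_{(i_1,\dots,i_{u-1}),j}.
\]
The stock reveals $i_u$ at the first date after round $u$. At the first final date it
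also reveals $(w^*_{u,\ell})_{u\le n}$, so the true record $\rho^*$ is then known. It
reveals nothing else.

Every date of a round pays $1/(ng|I|)$ per unit. The final date $((\fin,i),\gamma)$ pays
$1/|I|$ if $\gamma=Q_{\rho^*}[i]$, and zero otherwise. Neither $K$ nor the payoff
functions depend on $(\theta,R)$. The round dates contribute a constant of at least one
to $W$, and the final dates contribute at most one. Thus $\kappa=2$ is valid.

\medskip\noindent\textbf{Price and Secrecy}

For every array $R$, the price separates the two values of the bit:
\begin{equation}\label{gap}
V=2\quad\text{if }\theta=0,\qquad V\le2-\frac1{4g}\quad\text{if }\theta=1 .
\end{equation}
Yet when $R$ is uniformly random, for every fixed set $\Omega$ of challenge sequences,
\begin{equation}\label{secret}
|\Omega|<d^{\,\ell}\quad\Longrightarrow\quad
\text{the law of }\big(w^*_{u,\ell}(\omega)\big)_{u\le n,\ \omega\in\Omega}
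\text{ does not depend on }\theta .
\end{equation}
Methods proves both statements and derives Theorem~\ref{lower} from them.

\section{Conclusion}

For multiple exercise options under convex limits, with a bounded moment ratio $\kappa$
and a fixed relative accuracy $\epsilon\le1/16$, the worst-case number of simulations is
quasi-polynomial in the number of dates. It is at most $\exp(O(\log^3T))$ and at least
$\exp(\log^{2-o(1)}T)$. One iteration supplies both the exercise strategy and the dual
bound, and it never enumerates the states of the constraints.

The hyperparameters \eqref{hyper} are far too large for direct use, and we report no
numerical experiments. Two questions remain open here. The first is the exact exponent
between \eqref{hard} and \eqref{cost}. The second concerns contracts with polynomially
many linear limits. Theorem~\ref{lower} gives no lower bound for them, because the coded
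option is not specified by a short list of inequalities.

\section{Methods}

Each heading gives the numbers of the displays proved under it.

\subsection{Bundle Symmetry (\ref{symmetry})}

Fix $t$ and cut the links between the members of $B_t(o)$. The tree splits into $N$
\textit{branches}, one for each member. Each branch consists of a path drawn from the
law given $S_{1:t}$, together with everything grown from that path at the other dates.
The growth rule is the same for all members, including $o$. Given $\F_t$, the branches
are therefore independent and identically distributed.

The tree seen from a member $v$ is the tree seen from $o$ with two branches exchanged.
Hence $f(v)$ and $f(o)$ have the same conditional law, which proves \eqref{symmetry}.
We also note that $x^k_t(o)$, and therefore $\xi_t$, is a symmetric function of the $N$
branches.

\subsection{Lower Estimate Convergence (\ref{lowerrate})}

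\textbf{Step 1: $\xi$ is admissible in hindsight.}
Keeping only the term $v'=o$ in \eqref{xstep} gives $N^{-1/q}x^k(o)\le y^{k-1}(o)$. The
right side is in $K(S)$. By (a), $\xi\in K(S)$, and so
$\xi^S:=E[\xi\mid S]\in K(S)$.

\textbf{Step 2: hindsight has little influence.}
Put $\mu_t=E[\xi_t\mid\F_t]$. For $v\in B_t(o)$, let
\[
\phi_v=E[\xi_t\mid\F_t,\ \text{path of }v]-\mu_t .
\]
Given $\F_t$, these $N$ variables are independent and centered. By symmetry they have a
common conditional variance $\varsigma^2$, and
$E[(\xi_t-\mu_t)\phi_v\mid\F_t]=\varsigma^2$. Therefore
\[
0\le E\Big[\Big(\xi_t-\mu_t-\sum_v\phi_v\Big)^2\ \Big|\ \F_t\Big]
=\operatorname{Var}(\xi_t\mid\F_t)-N\varsigma^2\le\frac14-N\varsigma^2 .
\]
This is the usual first-order projection bound (Efron and Stein 1981). Since
$\phi_o=\xi^S_t-\mu_t$, we get $\|\xi^S_t-\mu_t\|_2\le1/(2\sqrt N)$.

Given $S$, the variable $\hat\xi_t$ is an average of $N$ independent variables in
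$[0,1]$ with mean $\mu_t$. So $\|\hat\xi_t-\mu_t\|_2\le1/(2\sqrt N)$ as well. By the
triangle inequality, $\sum_t|\hat\xi_t-\xi^S_t|$ has $L^2$ norm at most $T/\sqrt N$.
Let $G$ be the event that this sum is at most $\eta$. Markov's inequality gives
\[
\Pr(G^c)\le\frac{T^2}{\eta^2N}.
\]

\textbf{Step 3: the test in \eqref{strategy} rarely fails.}
On $G$, the vector $(\hat\xi-\xi^S)^+/\eta$ is nonnegative and its entries sum to at
most one. It is in $K(S)$ by (a) and (c). We have
\[
\frac{\hat\xi}{1+\eta}\le\frac1{1+\eta}\,\xi^S
+\frac{\eta}{1+\eta}\,\frac{(\hat\xi-\xi^S)^+}{\eta},
\]
so $\hat\xi/(1+\eta)\in K(S)$ by (a). Every test then succeeds, and
$X=\hat\xi/(1+\eta)$ on $G$. As $\hat\xi\in[0,1]^T$, it follows that
\[
Z\cdot X\ge\frac{Z\cdot\hat\xi}{1+\eta}-W\mathbf 1_{G^c}.
\]
Now $E[Z\cdot\hat\xi]=E[Z\cdot\mu]=N^{-1/q}\bar V$. The Cauchy--Schwarz inequality and
\eqref{moment} bound $E[W\mathbf 1_{G^c}]$ by $\kappa T^2V/(\eta\sqrt N)$. This proves
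\eqref{lowerrate}.

\subsection{Upper Estimate Convergence (\ref{upperrate})}

The first inequality is \eqref{dual}. For the second, quantities without an argument
refer to the root, and sums run over the dates with $Z_t>0$.

\textbf{Step 1: the multipliers have a small dual payoff.}
The objective in \eqref{ystep} has gradient $-q\lambda^k$ at its minimizer $y^k$. As
$K(S)$ is convex, $\lambda^k\cdot y\le\lambda^k\cdot y^k$ for all $y\in K(S)$. The number
$\lambda^k\cdot y^k$ equals the minimum value in \eqref{ystep}, and $y^{k-1}$ is
feasible. Hence
\[
\max_{y\in K(S)}\lambda^k\cdot y\ \le\ \sum_tZ_t\,(x^k_t)^{q+1}\,(y^{k-1}_t)^{-q}.
\]
The factors $Z_t$ and $x^k_t$ are constant on $B_t(o)$. By \eqref{xstep}, the bundle
average of the $t$-th term is $Z_tx^k_t$. So by \eqref{symmetry} the right side has
expectation $E[Z\cdot x^k]$. Averaging over $k$ gives
\begin{equation}\label{cheap}
E\Big[\max_{y\in K(S)}\bar\lambda\cdot y\Big]\le\bar V .
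\end{equation}

\textbf{Step 2: the multipliers nearly cover the payoff.}
Fix $t$ with $Z_t>0$. By Jensen's inequality and \eqref{xstep},
\[
\frac1N\sum_{v\in B_t(o)}y^k_t(v)^{-(q+1)}
\ge\Big(\frac1N\sum_{v\in B_t(o)}y^k_t(v)^{-q}\Big)^{(q+1)/q}
=(x^{k+1}_t)^{-(q+1)} .
\]
Multiply by $Z_t(x^k_t)^{q+1}$ and average over $k$. The inequality of arithmetic and
geometric means gives
\[
\frac1N\sum_{v\in B_t(o)}\bar\lambda_t(v)
\ge\frac{Z_t}m\sum_{k=1}^m\Big(\frac{x^k_t}{x^{k+1}_t}\Big)^{q+1}
\ge Z_t\Big(\frac{x^1_t}{x^{m+1}_t}\Big)^{(q+1)/m}
\ge Z_t\,T^{-(q+1)/m},
\]
because $x^1_t=1/T$ and $x^{m+1}_t\le1$. By \eqref{share},
$D\le T^{(q+1)/m}\bar\lambda$ in every coordinate. Together with \eqref{cheap}, this
proves \eqref{upperrate}.

\subsection{Accuracy and Cost (\ref{bracket}, \ref{cost})}

The choices \eqref{hyper} give $N^{-1/q}=e^{-\eta}$, $T^{(q+1)/m}\le e^\eta$ and
$\kappa T^2/(\eta\sqrt N)\le\eta$. By \eqref{lowerrate} and \eqref{upperrate},
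\[
E[Z\cdot X]\ge e^{-3\eta}E[U]-\eta V\ge(1-4\eta)E[U].
\]
Since $X$ is admissible and $4\eta=\epsilon/3$, this proves \eqref{bracket}. In
particular, both means are within $\epsilon V/2$ of $V$.

We have $0\le Z\cdot X\le W$ and $0\le U\le NW$. By \eqref{moment}, both variables have
standard deviation at most $N\kappa TV$. By Chebyshev's inequality, each average of
$\widetilde N$ samples is within $\epsilon V/2$ of its mean with probability at least
$7/8$. Both estimates are then within $\epsilon V$ of $V$ with probability at least
$3/4$.

By induction, $x^k(v)$ and $y^k(v)$ depend only on scenarios reached from $v$ through at
most $k$ bundles. So $\xi$ and $U$ depend only on scenarios within $m+1$ bundles of the
root. There are at most $(NT)^{m+1}$ of these. Each needs one simulation and at most $m$
programs \eqref{ystep}. One sample of $(Z\cdot X,U)$ uses $NT+1$ trees, $T$ membership
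tests and one linear maximization.

The logarithms of $N$, $\widetilde N$ and $m$ are $O(\log(\kappa T/\epsilon))$, and
\[
m=O\big(\epsilon^{-2}\log T\,\log(\kappa T/\epsilon)\big).
\]
The logarithm of the total count is therefore
$O(\epsilon^{-2}\log T\,\log^2(\kappa T/\epsilon))$. This proves \eqref{cost} and
completes Theorem~\ref{upper}.

\subsection{A Swing Option: Rounding (\ref{round})}

The decision $X'_t$ is known at date $t$. It lies in $\{0,1\}$ because
$0\le A_t-A_{t-1}\le1$. On a window $J=\{s+1,\dots,t\}$, the rounded decisions sum to
\[
\lfloor A_t+\zeta\rfloor-\lfloor A_s+\zeta\rfloor\le\lceil A_t-A_s\rceil\le u_J .
\]
Finally, $E\lfloor a+\zeta\rfloor=a$ for every real $a$, so $E[X'_t\mid S,X]=X_t$. The
expected payoffs agree. Since $Z\cdot X'\le W$, the Monte Carlo bound is unchanged.

\subsection{A Coded Option: Price (\ref{gap})}

Every $x\in K$ puts total volume at most one in each slot. The rounds therefore pay at
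most one in total, and so do the final slots.

The symbols of $\sigma^*$ in round $u$ depend only on $i_1,\dots,i_{u-1}$, and its final
symbols depend only on $\rho^*$. When $\theta=0$, the holder can thus exercise one unit
at each date written by $\sigma^*$. This is admissible and earns $2$.

Now let $\theta=1$, and let $X$ be a nonrandomized admissible strategy. The stock path
is a function of $\omega$. By the definition of $K$, we can draw, given $\omega$, a
transcript $\sigma$ with root $0$ such that
\[
X_{k,\gamma}\le\Pr(\sigma_k=\gamma\mid\omega)\qquad\text{for all }k,\gamma .
\]
Here $X_{k,\gamma}=0$ if $(k,\gamma)$ is not a date. The transcript $\sigma$ may depend
on all of $\omega$, and its challenges need not be the true ones. Below, $i_u$ always
denotes the true challenge.

For a set $H$ of symbols, put $X_k(H)=\sum_{\gamma\in H}X_{k,\gamma}$. Let
$\delta_k=1-\sum_\gamma X_{k,\gamma}$ be the unused volume of slot $k$. Applying the last
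display to $H$ and to its complement gives, for any $H$ determined by $\omega$,
\begin{equation}\label{sandwich}
X_k(H)\le\Pr(\sigma_k\in H\mid\omega)\le X_k(H)+\delta_k .
\end{equation}
The shortfall $2-E[Z\cdot X]$ equals $\alpha+\beta$, where
\[
\alpha=\frac1{ng|I|}\sum_{u,a,i}E[\delta_{(u,a,i)}]\ge0,\qquad
\beta=1-\frac1{|I|}\sum_iE\big[X_{(\fin,i),\,Q_{\rho^*}[i]}\big]\ge0 .
\]

\textbf{Step 1: the record is usually true.}
By \eqref{sandwich} and \eqref{distance},
\[
1-\beta\le\frac1{|I|}\sum_i\Pr\big(Q_{\rho(\sigma)}[i]=Q_{\rho^*}[i]\big)
\le\Pr(\rho(\sigma)=\rho^*)+\frac2p .
\]
Hence $\Pr(\rho(\sigma)\ne\rho^*)\le\beta+2/p$.

\textbf{Step 2: repairs are costly.}
Call a symbol of slot $(u,a,i)$ a \textit{repair} if, at some level $j$ of group $a$,
its first component differs from $s^*_{u,j}$ and its second component equals
$P^*_{u,j}[i]$. Let $H_{u,a,i}$ be the set of repairs.

If $s_{u,j}\ne s^*_{u,j}$, then $P_{u,j}\ne P^*_{u,j}$, since these polynomials differ
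at zero. By \eqref{distance}, for any $\omega$ and any transcript, the symbol
$\sigma_{(u,a,i)}$ is a repair for at most a fraction $2b/p$ of the positions $i$. The
left inequality in \eqref{sandwich} then gives
\[
\frac1{|I|}\sum_iX_{(u,a,i)}(H_{u,a,i})\le\frac{2b}p .
\]
The volumes of round $u$ and the sets $H_{u,a,i}$ are functions of $i_1,\dots,i_{u-1}$.
The challenge $i_u$ is uniform and independent of these. So the right inequality in
\eqref{sandwich}, applied at position $i_u$, gives
\[
\Pr\big(\sigma_{(u,a,i_u)}\in H_{u,a,i_u}\big)
\le\frac{2b}p+\frac1{|I|}\sum_iE[\delta_{(u,a,i)}].
\]
Call round $u$ \textit{bad} if this event occurs for some group $a$. Summing over $u$
and $a$, the expected number of bad rounds is at most $n(2\ell/p+g\alpha)$. By Markov's
inequality, more than $n/2$ rounds are bad with probability at most $4\ell/p+2g\alpha$.

\textbf{Step 3: a true record needs many repairs.}
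Suppose that $\rho(\sigma)=\rho^*$ and that at most $n/2$ rounds are bad. Then $\sigma$
has the true challenges, and the graph has a path $u_1\to\dots\to u_\ell$ of rounds that
are not bad. In each such round, $s_{u,j}\ne s^*_{u,j}$ implies $w_{u,j}\ne w^*_{u,j}$.

The two transcripts have different roots, so $s_{u_1,1}\ne s^*_{u_1,1}$. For $j<\ell$,
the output $w_{u_j,j}$ is a component of the input $s_{u_{j+1},j+1}$. By induction along
the path, $w_{u_\ell,\ell}\ne w^*_{u_\ell,\ell}$. This contradicts the equality of the
records.

The two events bounded in Steps 1 and 2 therefore cover all outcomes. Using
$p\ge12\ell$,
\[
1\le\beta+\frac2p+\frac{4\ell}p+2g\alpha\le\frac12+2g(\alpha+\beta).
\]
Thus $\alpha+\beta\ge1/(4g)$, which proves \eqref{gap}.

\subsection{A Coded Option: Secrecy (\ref{secret})}

For fixed challenges, every true input and output is an $\FF$-linear function of
$(\theta,R)$. It is enough to find an array $R^\circ$ for which the law $(1,R^\circ)$
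has $w^*_{u,\ell}(\omega)=0$ for all $u$ and all $\omega\in\Omega$. Indeed, $(0,R)$ and
$(1,R+R^\circ)$ then reveal the same values on $\Omega$, and the shift by $R^\circ$
preserves the uniform law.

For a history $h$, let $\#(h)$ be the number of sequences in $\Omega$ that extend $h$.
We choose $R^\circ$ round by round, so that for all histories and levels
\begin{equation}\label{invariant}
w^*_{u,j}(i_1,\dots,i_u)\ne0\quad\Longrightarrow\quad\#(i_1,\dots,i_u)<d^{\,\ell-j}.
\end{equation}
Fix $h=(i_1,\dots,i_{u-1})$ and a level $j$, and write $s=s^*_{u,j}$. If $s=0$, take
$R^\circ_{h,j}=0$. All the outputs $w^*_{u,j}(h,i)$ then vanish.

If $s\ne0$, then $\#(h)<d^{\,\ell-j+1}$. For $j=1$ this is the assumption on $\Omega$.
For $j\ge2$, some output of level $j-1$ is nonzero at a prefix of $h$, and
\eqref{invariant} applies to that prefix. Consequently at most $d-1$ positions
$i=(r,z)$ have $\#(h,i)\ge d^{\,\ell-j}$. Let $\mathcal R$ be the set of their first
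components, all of which are nonzero, and take
\[
R^\circ_{h,j}(Y)=s\prod_{r\in\mathcal R}\Big(1-\frac Yr\Big)-s .
\]
This polynomial has degree less than $d$ and zero constant term. The polynomial
$P^*_{u,j}=s+R^\circ_{h,j}$ vanishes on $\mathcal R$, so \eqref{invariant} holds in
round $u$.

At level $\ell$, \eqref{invariant} says that no sequence of $\Omega$ passes through a
nonzero output. This proves \eqref{secret}.

\subsection{Simulation Lower Bound (\ref{hard})}

Choose a prime $p\in[\Lambda,2\Lambda]$, and put
\[
g=\Big\lfloor\frac1{16\epsilon}\Big\rfloor,\quad
\Delta=\lceil C_0\log\Lambda\rceil,\quad
\tau=\frac{\log T}{4\log p},\quad
\nu=\lfloor\tau\rfloor,\quad
b=\Big\lfloor\frac{\tau}{\Delta+1}\Big\rfloor .
\]
If the constant $C$ in Theorem~\ref{lower} is large enough, then $\tau\ge\Delta+1\ge2$.
So $g,b\ge1$ and $\nu\ge\max(\Delta,2)$. Since $b\le\log T$, we have
$12\ell\le\Lambda\le p$. In particular $n\le\Lambda$, and $\Delta$ bounds the in-degrees.

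By \eqref{dates}, the contract has at most $p^{4\tau}=T$ dates. We append unconstrained
dates with zero payoff to reach exactly $T$. Also $\nu-1\ge\tau/3$, so for an absolute
constant $c'>0$,
\[
d\ge T^{1/12},\qquad
\ell=gb\ge\frac1{32\epsilon}\cdot\frac{\tau}{2(\Delta+1)}
\ge\frac{c'\Lambda}{\log^2\Lambda}.
\]
It remains to show that $d^{\,\ell}$ simulations are needed.

Suppose that an algorithm always makes fewer, and draw $R$ uniformly. A simulation from
a history before the first final date completes the challenges uniformly, and returns
the values $w^*_{u,\ell}$ at that one sequence. A simulation from a later history only
repeats information supplied by the caller.

Fix the random choices of the algorithm and the uniform draws of the simulator, all of
which are independent of $R$. Any possible list of answers then determines the set
$\Omega$ of sequences that were read, and $|\Omega|<d^{\,\ell}$. By \eqref{secret}, that
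list has the same probability for $\theta=0$ and for $\theta=1$. The estimate therefore
has the same law in the two cases.

By \eqref{gap} and $1/(4g)\ge4\epsilon$, an estimate within $\epsilon V$ of $V$ is at
least $2-2\epsilon$ when $\theta=0$. When $\theta=1$ it is at most
$(1+\epsilon)(2-4\epsilon)<2-2\epsilon$. These disjoint events cannot both have
probability at least $2/3$ under one law. This contradiction proves
Theorem~\ref{lower}.

\section*{References}
\small

Allen-Zhu, Z. and L. Orecchia (2015). Using optimization to break the epsilon barrier:
a faster and simpler width-independent algorithm for solving positive linear programs in
parallel. \textit{Proceedings of SODA}. arXiv:1407.1925.

Alwen, J., J. Blocki and K. Pietrzak (2018). Sustained space complexity.
\textit{Proceedings of EUROCRYPT}. Theorem numbering as in arXiv:1705.05313.

Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete
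memoryless channels. \textit{IEEE Transactions on Information Theory} 18, 14--20.

Bardou, O., S. Bouthemy and G. Pag\`es (2010). When are swing options bang-bang?
\textit{International Journal of Theoretical and Applied Finance} 13, 867--899.

Bender, C., J. Schoenmakers and J. Zhang (2015). Dual representations for general
multiple stopping problems. \textit{Mathematical Finance} 25, 339--370.

Blahut, R. (1972). Computation of channel capacity and rate-distortion functions.
\textit{IEEE Transactions on Information Theory} 18, 460--473.

Cetin, S., Y. Chen and D. A. Goldberg (2025). Online stochastic packing and
combinatorial allocation with general correlations. arXiv:2508.13458.

Chen, Y. (2021). \textit{Efficient Algorithms for High-Dimensional Data-Driven
Sequential Decision-Making}. PhD thesis, Cornell University.

Chen, Y. and D. A. Goldberg (2026). Polynomial-time algorithm for optimal stopping with
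fixed accuracy. \textit{Stochastic Systems}, doi:10.1287/stsy.2024.0075. Preprint
arXiv:1807.02227.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. \textit{Annals of
Statistics} 9, 586--596.

Erd\H{o}s, P., R. L. Graham and E. Szemer\'edi (1975). On sparse graphs with dense long
paths. \textit{Computers and Mathematics with Applications} 1, 365--369.

Essis-Breton, N. and P. Gaillardetz (2020). Fast lower and upper estimates for the price
of constrained multiple exercise American options by single pass lookahead search and
nearest-neighbor martingale. arXiv:2002.11258.

Haugh, M. B. and L. Kogan (2004). Pricing American options: a duality approach.
\textit{Operations Research} 52, 258--270.

Kearns, M., Y. Mansour and A. Y. Ng (2002). A sparse sampling algorithm for near-optimal
planning in large Markov decision processes. \textit{Machine Learning} 49, 193--208.

Luby, M. and N. Nisan (1993). A parallel approximation algorithm for positive linear
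programming. \textit{Proceedings of STOC}, 448--457.

Lund, C., L. Fortnow, H. Karloff and N. Nisan (1992). Algebraic methods for interactive
proof systems. \textit{Journal of the ACM} 39, 859--868.

Madow, W. G. (1949). On the theory of systematic sampling, II. \textit{Annals of
Mathematical Statistics} 20, 333--354.

Meinshausen, N. and B. M. Hambly (2004). Monte Carlo methods for the valuation of
multiple-exercise options. \textit{Mathematical Finance} 14, 557--583.

Rockafellar, R. T. and R. J.-B. Wets (1976). Nonanticipativity and $L^1$-martingales in
stochastic optimization problems. \textit{Mathematical Programming Study} 6, 170--187.

Rogers, L. C. G. (2002). Monte Carlo valuation of American options.
\textit{Mathematical Finance} 12, 271--286.

Schoenmakers, J. (2012). A pure martingale dual for multiple stopping. \textit{Finance
and Stochastics} 16, 319--334.

Shamir, A. (1979). How to share a secret. \textit{Communications of the ACM} 22,
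612--613.

Zhang, J. and P. Jaillet (2025). Efficient online mirror descent stochastic
approximation for multi-stage stochastic programming. arXiv:2506.15392.

\end{document}
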